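\documentclass[10pt, reqno]{amsart}

\usepackage{amsmath,amssymb,amsthm}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\PP}{\mathrm{P}}
\newcommand{\QQ}{\mathrm{Q}}
\newcommand{\dto}{\xrightarrow{d}}
\newcommand{\vto}{\xrightarrow{v}}
\newcommand{\floor}[1]{\lfloor#1\rfloor}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{ex}[thm]{Example}
\newtheorem{cond}[thm]{Condition}
\numberwithin{equation}{section}

\begin{document}

\title[A direct proof for multivariate partial maxima processes]
{A direct proof of weak $M_{1}$ convergence of multivariate partial maxima processes}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Krizmani\'{c} proved that the partial maxima processes of a strictly stationary, jointly regularly varying sequence in $\RR_{+}^{d}$ converge to an extremal process in the weak $M_{1}$ topology, provided a mixing condition and an anticlustering condition hold for a common sequence of block lengths. We give a short proof of this theorem, including the formula for the exponent measure. It consists of an estimate for one block, a factorization over blocks and a deterministic bound for monotone paths. It needs no limit theorem for point processes and no tightness criterion. An example shows that the common sequence of block lengths cannot be dispensed with.
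\end{abstract}

\maketitle

\section{Introduction}

How does the running maximum of a long random sequence evolve? For i.i.d.~random variables in the domain of attraction of an extreme value distribution the answer is due to Lamperti~\cite{La64}: after rescaling it converges to an extremal process. Adler~\cite{Ad78} treated dependent variables, and the case of i.i.d.~regularly varying vectors can be found in Resnick~\cite{Re07}. These results hold in the Skorohod $J_{1}$ topology, which is in general too strong when large values come in clusters.

Let $(X_{n})$ be a strictly stationary, jointly regularly varying sequence with values in $\RR_{+}^{d}=[0,\infty)^{d}$. Choose $a_{n}>0$ with $n\PP(\|X_{0}\|>a_{n})\to1$ and put
\begin{equation}\label{e:Mn}
 M_{n}(t)=\bigvee_{i=1}^{\floor{nt}}\frac{X_{i}}{a_{n}},\qquad t\in[0,1],
\end{equation}
where maxima are componentwise and an empty maximum is $0$. Extending his univariate result~\cite{Kr14}, Krizmani\'{c}~\cite[Theorem 4.3]{Kr17} showed that, under Conditions~\ref{c:mix} and~\ref{c:ac} below, $M_{n}(\,\cdot\,)$ converges to an extremal process in the weak $M_{1}$ topology. His proof uses two limit theorems for point processes, those of Davis and Mikosch~\cite{DaMi98} and Basrak et al.~\cite{BKS}. It first treats truncated maxima, and then removes the truncation by means of max-infinite divisibility, tightness and a Slutsky argument.

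The shortest earlier argument that we know is that of Basrak and Tafro~\cite[Proposition 4.1]{BaTa}, who apply a maximum functional to their complete convergence theorem for $\sum_{i}\delta_{(i/n,X_{i}/a_{n})}$. They do this for $d=1$, and the continuity needed for general $d$ is in Krizmani\'{c}~\cite[Lemma 2.6]{Kr22}. That deduction is brief, but it is the end of a long chain. One proves that the point process of a cluster converges (Basrak and Segers~\cite{BaSe}), derives a Poisson cluster limit above each threshold~\cite{BKS}, and splits the clusters into independent size and shape in order to remove the threshold~\cite{BaTa}. One then checks continuity of the functional and identifies the image of the limit. Basrak et al.~\cite{BPS} obtain a stronger point process theorem by working in a sequence space.

The proof given here replaces this whole chain by three elementary lemmas. The finite-dimensional distribution functions of $M_{n}(\,\cdot\,)$ are probabilities that the sequence stays below a step function. Mixing factorizes these over blocks, so all we need to know about a block is the probability that it exceeds one level. Moreover, every nondecreasing path is within $M_{1}$ distance $1/m$ of its discretization on the grid of mesh $1/m$, so finite-dimensional convergence is enough.

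Two of these ideas have clear precedents. Splitting a block at its first or last exceedance goes back to O'Brien~\cite{OB87} and Segers~\cite{Se05}. We use it as Basrak and Segers~\cite{BaSe} do, but for a single event rather than for the law of a cluster. The discretization bound is a quantitative form of the fact that $M_{1}$ convergence of monotone functions reduces to pointwise convergence on a dense set containing the endpoints (Whitt~\cite[Corollary 12.5.1]{Whitt02}), which is also used in~\cite{BaTa}.

Section~\ref{s:prelim} contains the definitions and the standard facts that we use. In Section~\ref{s:block} we estimate the maximum of one block and obtain the exponent measure, and in Section~\ref{s:funct} we prove the theorem. Section~\ref{s:ex}, which is not needed for the proof, gives two examples, one on the topology and one on the block lengths.

\section{Preliminaries}\label{s:prelim}

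\subsection{Regular variation}

We write $x=(x^{1},\ldots,x^{d})$ and $\|x\|=\max_{j}|x^{j}|$. Inequalities between vectors are componentwise, so $y\not\leq x$ means that $y^{j}>x^{j}$ for some $j$. Lebesgue measure is denoted by $\lambda$. Let $\EE^{d}=[0,\infty]^{d}\setminus\{0\}$ and
$$ A_{x}=\{y\in\EE^{d}: y\not\leq x\},\qquad x\in(0,\infty)^{d}.$$
These sets are open and relatively compact, and every compact subset of $\EE^{d}$ lies in one of them. About vague convergence we use the portmanteau theorem and the selection theorem: a sequence of Radon measures that is bounded on each compact set has a vaguely convergent subsequence (Resnick~\cite[Propositions 3.12 and 3.16]{Re87}).

From now on $(X_{n})_{n\in\mathbb{Z}}$ is strictly stationary, $\RR_{+}^{d}$--valued and \emph{jointly regularly varying} with index $\alpha>0$. This means that each vector $(X_{1},\ldots,X_{k})$ is multivariate regularly varying with index $\alpha$. With $(a_{n})$ as in the introduction, we use two standard consequences of the definition. First,
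\begin{equation}\label{e:rv}
 \mu_{n}:=n\PP(X_{0}/a_{n}\in\cdot\,)\vto\mu\quad\textrm{on }\EE^{d},
 \qquad n\PP(\|X_{0}\|>ua_{n})\to u^{-\alpha}\quad(u>0),
\end{equation}
where $\mu$ is a Radon measure with $\mu(c\,\cdot\,)=c^{-\alpha}\mu$ for $c>0$. Second, there is a sequence $(Y_{i})_{i\in\mathbb{Z}}$ with $\|Y_{0}\|>1$, the \emph{tail process}, such that for every $m$
\begin{equation}\label{e:tail}
 \big((X_{i}/v)_{|i|\leq m}\,\big|\,\|X_{0}\|>v\big)\dto(Y_{i})_{|i|\leq m}\qquad\textrm{as }v\to\infty.
\end{equation}
The law on the right is just the limit measure of $(X_{-m},\ldots,X_{m})$, restricted to $\{\|y_{0}\|>1\}$ and normalized; see~\cite[Theorem 2.1]{BaSe}.

For all $i$, $j$ and $0<c<\infty$ we have
\begin{equation}\label{e:null}
 \mu(\{y:y^{j}=c\})=0\qquad\textrm{and}\qquad\PP(Y_{i}^{j}=c)=0.
\end{equation}
The first equality follows from homogeneity. For the second, let $G=(c-\epsilon,c+\epsilon)$ with $0<\epsilon<c$. Then
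$$\PP(Y_{i}^{j}\in G)\leq\liminf_{n\to\infty}\frac{\PP(X_{i}^{j}/a_{n}\in G)}{\PP(\|X_{0}\|>a_{n})}=\mu(\{y:y^{j}\in G\}),$$
and the right side tends to $0$ with $\epsilon$.

\subsection{Dependence conditions}

Fix positive integers $r_{n}\to\infty$ with $r_{n}/n\to0$, and let $k_{n}=\floor{n/r_{n}}$. For a measurable function $h\colon[0,1]\times[0,\infty]^{d}\to[0,1]$ put
$$ \Delta_{n}(h)=\E\prod_{i=1}^{n}h\Big(\frac{i}{n},\frac{X_{i}}{a_{n}}\Big)
 -\prod_{k=1}^{k_{n}}\E\prod_{i=1}^{r_{n}}h\Big(\frac{kr_{n}}{n},\frac{X_{i}}{a_{n}}\Big).$$
The following mixing and anticlustering assumptions are Conditions 2.1 and 2.2 of~\cite{Kr17}. They originate in Davis and Hsing~\cite{DaHs95}.

\begin{cond}\label{c:mix}
$\Delta_{n}(e^{-f})\to0$ for every continuous $f\colon[0,1]\times\EE^{d}\to[0,\infty)$ with compact support, extended by $f(t,0)=0$.
\end{cond}

\begin{cond}\label{c:ac}
For every $u>0$,
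\begin{equation}\label{e:ac}
 \lim_{m\to\infty}\limsup_{n\to\infty}
 \PP\Big(\max_{m\leq|i|\leq r_{n}}\|X_{i}\|>ua_{n}\,\Big|\,\|X_{0}\|>ua_{n}\Big)=0.
\end{equation}
\end{cond}

Both conditions refer to the same sequence $(r_{n})$. In~\cite{Kr17} this requirement is stated in Theorem 2.3, from which the main theorem is derived. Example~\ref{ex:blocks} shows that it is needed.

\subsection{The weak $M_{1}$ topology}

Let $D=D([0,1],\RR_{+}^{d})$ be the space of c\`{a}dl\`{a}g paths. The completed graph $\Gamma_{\varphi}$ of $\varphi\in D$ is the curve from $(0,\varphi(0))$ to $(1,\varphi(1))$ obtained from the graph of $\varphi$ by filling in each jump with a straight segment. A parametric representation of $\varphi$ is a continuous map $(\tau,z)$ of $[0,1]$ onto $\Gamma_{\varphi}$ that traverses this curve in order, pauses being allowed. The standard $M_{1}$ metric is
$$ d_{M_{1}}(\varphi_{1},\varphi_{2})=\inf\,\sup_{0\leq s\leq1}\big(|\tau_{1}(s)-\tau_{2}(s)|\vee\|z_{1}(s)-z_{2}(s)\|\big),$$
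where the infimum is over parametric representations $(\tau_{i},z_{i})$ of $\varphi_{i}$. The weak $M_{1}$ topology is the topology of the metric
$$ d_{p}(\varphi_{1},\varphi_{2})=\max_{1\leq j\leq d}d_{M_{1}}(\varphi_{1}^{j},\varphi_{2}^{j}).$$
It is weaker than the standard $M_{1}$ topology, and both are weaker than the uniform topology. For these facts see Whitt~\cite[Sections 12.3--12.5]{Whitt02}.

\section{Convergence of block maxima}\label{s:block}

As in~\cite[Remark 4.4]{Kr17}, define finite measures $\nu^{(u)}$, $u>0$, on $\EE^{d}$ by
$$ \nu^{(u)}=u^{-\alpha}\,\PP\Big(\sup_{i\leq-1}\|Y_{i}\|\leq1,\
 u\bigvee_{i\geq0}\big(Y_{i}^{j}1_{\{Y_{i}^{j}>1\}}\big)_{j=1,\ldots,d}\in\cdot\,\Big).$$
If $u\leq\min_{j}x^{j}$, then $uY_{i}^{j}>x^{j}$ implies $Y_{i}^{j}>1$, and therefore
\begin{equation}\label{e:nuu}
 \nu^{(u)}(A_{x})=u^{-\alpha}\,\PP\Big(\sup_{i\leq-1}\|Y_{i}\|\leq1,\ u\bigvee_{i\geq0}Y_{i}\not\leq x\Big).
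\end{equation}

\begin{lem}\label{l:block}
Assume Condition~\ref{c:ac}. As $u\downarrow0$, the measures $\nu^{(u)}$ converge vaguely to a Radon measure $\nu$ concentrated on $\RR_{+}^{d}\setminus\{0\}$. For $x\in(0,\infty)^{d}$ and $0<u\leq\min_{j}x^{j}$,
\begin{equation}\label{e:block}
 \lim_{n\to\infty}\frac{n}{r_{n}}\,\PP\Big(\bigvee_{i=1}^{r_{n}}X_{i}\not\leq a_{n}x\Big)=\nu^{(u)}(A_{x})=\nu(A_{x}).
\end{equation}
\end{lem}

\begin{proof}
Let $\QQ_{n}=\PP(\,\cdot\mid\|X_{0}\|>ua_{n})$ and, for integers $s,t\geq0$,
$$ B_{n}(s,t)=\Big\{\max_{-s\leq i\leq-1}\|X_{i}\|\leq ua_{n},\ \bigvee_{i=0}^{t}X_{i}\not\leq a_{n}x\Big\}.$$
Since $X_{i}\not\leq a_{n}x$ implies $\|X_{i}\|>ua_{n}$, we may split the event in (\ref{e:block}) according to the first $l\geq1$ with $\|X_{l}\|>ua_{n}$. By stationarity,
$$ \frac{n}{r_{n}}\,\PP\Big(\bigvee_{i=1}^{r_{n}}X_{i}\not\leq a_{n}x\Big)=n\PP(\|X_{0}\|>ua_{n})\,q_{n},
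 \qquad q_{n}:=\frac{1}{r_{n}}\sum_{l=1}^{r_{n}}\QQ_{n}\big(B_{n}(l-1,r_{n}-l)\big).$$
For $m<l\leq r_{n}-m$, the events $B_{n}(l-1,r_{n}-l)$ and $B_{n}(m,m)$ coincide unless $\|X_{i}\|>ua_{n}$ for some $m<|i|\leq r_{n}$. Hence
$$ \big|q_{n}-\QQ_{n}(B_{n}(m,m))\big|\leq\frac{2m}{r_{n}}+\QQ_{n}\Big(\max_{m\leq|i|\leq r_{n}}\|X_{i}\|>ua_{n}\Big).$$
By (\ref{e:tail}) and (\ref{e:null}),
$$ \lim_{n\to\infty}\QQ_{n}(B_{n}(m,m))=\PP\Big(\max_{-m\leq i\leq-1}\|Y_{i}\|\leq1,\ u\bigvee_{i=0}^{m}Y_{i}\not\leq x\Big),$$
and as $m\to\infty$ this tends to the probability in (\ref{e:nuu}) by bounded convergence. So (\ref{e:ac}) gives $q_{n}\to u^{\alpha}\nu^{(u)}(A_{x})$. Together with (\ref{e:rv}) this proves the first equality in (\ref{e:block}).

The limit in (\ref{e:block}) does not involve $u$; call it $V(x)$. Replacing $(u,x)$ by $(cu,cx)$ in (\ref{e:nuu}) shows that $V(cx)=c^{-\alpha}V(x)$. As $\nu^{(u)}(A_{x})=V(x)$ for small $u$, every sequence $u\downarrow0$ has a subsequence along which $\nu^{(u)}$ has a vague limit $\nu$. For $c>1$ the open set $A_{x}$ contains the compact closure of $A_{cx}$, so by the portmanteau theorem
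$$ c^{-\alpha}V(x)=V(cx)\leq\nu(A_{x})\leq V(x).$$
Thus $\nu(A_{x})=V(x)$. Since $V(cx)\to0$ as $c\to\infty$, points with an infinite coordinate carry no mass. Finally, the restriction of $\nu$ to $A_{z}$ has distribution function $\nu(A_{z}\setminus A_{x})=V(z\wedge x)-V(x)$, so $\nu$ does not depend on the subsequence.
\end{proof}

\section{Functional convergence of partial maxima processes}\label{s:funct}

Let $\nu$ be the measure from Lemma~\ref{l:block}, and let $\sum_{k}\delta_{(T_{k},J_{k})}$ be a Poisson process on $[0,1]\times\EE^{d}$ with mean measure $\lambda\times\nu$. The \emph{extremal process with exponent measure} $\nu$ is
$$ \widetilde{M}(t)=\bigvee_{T_{k}\leq t}J_{k},\qquad t\in[0,1].$$
Almost surely all $J_{k}$ are finite and only finitely many of them exceed any given $\delta>0$ in norm. So the paths of $\widetilde{M}$ lie in $D$, and $\widetilde{M}(0)=0$.

The first lemma gives the finite-dimensional distributions.

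\begin{lem}\label{l:barrier}
Assume Conditions~\ref{c:mix} and~\ref{c:ac}. If $g\colon[0,1]\to(0,\infty)^{d}$ is constant on each of finitely many intervals that partition $[0,1]$, then
\begin{equation}\label{e:barrier}
 \PP\big(X_{i}\leq a_{n}g(i/n),\ i=1,\ldots,n\big)\to\exp\Big(-\int_{0}^{1}\nu(A_{g(t)})\,dt\Big).
\end{equation}
\end{lem}

\begin{proof}
Let $C=\{(t,y):y\leq g(t)\}$. The first term of $\Delta_{n}(1_{C})$ is the left side of (\ref{e:barrier}). In the second term, an interval $I$ of the partition on which $g=x$ contributes $\lambda(I)n/r_{n}+O(1)$ identical factors. By Lemma~\ref{l:block} each equals $1-(r_{n}/n)(\nu(A_{x})+o(1))$, so their product tends to $e^{-\lambda(I)\nu(A_{x})}$. It therefore suffices to show that $\Delta_{n}(1_{C})\to0$.

Fix a metric for the compact space $[0,1]\times[0,\infty]^{d}$, and let $f$ be the distance to $C$. It is continuous and vanishes for all small $\|y\|$, so $\Delta_{n}(e^{-Lf})\to0$ for every $L>0$ by Condition~\ref{c:mix}. Put $w_{L}=e^{-Lf}-1_{C}\geq0$. The inequality $|\prod b_{i}-\prod c_{i}|\leq\sum|b_{i}-c_{i}|$ for numbers in $[0,1]$ and stationarity give
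$$ \big|\Delta_{n}(1_{C})-\Delta_{n}(e^{-Lf})\big|\leq\int w_{L}\,d(\lambda_{n}\times\mu_{n}),
 \qquad\lambda_{n}:=\frac{1}{n}\sum_{i=1}^{n}\delta_{i/n}+\frac{r_{n}}{n}\sum_{k=1}^{k_{n}}\delta_{kr_{n}/n}.$$
By (\ref{e:rv}), $\lambda_{n}\times\mu_{n}\vto2\lambda\times\mu$ on $[0,1]\times\EE^{d}$. The function $w_{L}$ is bounded, has compact support in this space, and is continuous off $\partial C$. The set $\partial C$ is covered by finitely many sets of the form $\{t=s\}$ or $\{y^{j}=c\}$ with $0<c<\infty$, so it is $(\lambda\times\mu)$--null by (\ref{e:null}). Consequently
$$ \limsup_{n\to\infty}|\Delta_{n}(1_{C})|\leq2\int w_{L}\,d(\lambda\times\mu).$$
As $L\to\infty$ we have $w_{L}\downarrow0$ off $\partial C$, and the right side tends to $0$ by dominated convergence.
\end{proof}

The second lemma takes the place of tightness. For $\varphi\in D$ and a positive integer $m$, let $(\pi_{m}\varphi)(t)=\varphi(\floor{mt}/m)$.

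\begin{lem}\label{l:grid}
If all coordinates of $\varphi\in D$ are nondecreasing, then $d_{p}(\varphi,\pi_{m}\varphi)\leq1/m$.
\end{lem}

\begin{proof}
By the definition of $d_{p}$ we may assume $d=1$. Let $s=(l-1)/m$ and $t=l/m$. Both completed graphs pass through $(s,\varphi(s))$ and $(t,\varphi(t))$, and between these points $\Gamma_{\pi_{m}\varphi}$ is a horizontal segment followed by a vertical one. First traverse the horizontal segment, while pausing at $(s,\varphi(s))$ on $\Gamma_{\varphi}$. Then let $(\tau,z)$ traverse $\Gamma_{\varphi}$ from $(s,\varphi(s))$ to $(t,\varphi(t))$. Since $z$ is continuous and nondecreasing, $(t,z)$ simultaneously traverses the vertical segment. Doing this for $l=1,\ldots,m$ in turn, we get parametric representations whose spatial components are equal and whose time components differ by at most $1/m$.
\end{proof}

\begin{thm}[Krizmani\'{c}~\cite{Kr17}]\label{t:main}
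Assume that the strictly stationary $\RR_{+}^{d}$--valued sequence $(X_{n})$ is jointly regularly varying with index $\alpha>0$ and satisfies Conditions~\ref{c:mix} and~\ref{c:ac} with a common sequence $(r_{n})$. Then the processes (\ref{e:Mn}) satisfy
$$ M_{n}(\,\cdot\,)\dto\widetilde{M}(\,\cdot\,)\qquad\textrm{as }n\to\infty$$
in $D([0,1],\RR_{+}^{d})$ with the weak $M_{1}$ topology. Here $\widetilde{M}(\,\cdot\,)$ is the extremal process whose exponent measure $\nu$ is the vague limit of $\nu^{(u)}$ as $u\downarrow0$.
\end{thm}

\begin{rem}
By (\ref{e:block}), no limit in $u$ is needed to compute the exponent measure: $\nu(A_{x})$ is given by (\ref{e:nuu}) for any $u\leq\min_{j}x^{j}$. In particular $\nu(\{\|y\|>u\})=\theta u^{-\alpha}$, where $\theta=\PP(\sup_{i\leq-1}\|Y_{i}\|\leq1)$. The usual argument (cf.~\cite{Se05,BaSe}) shows that $\theta>0$, so that the limit is not trivial. Choose $m$ for which the upper limit in (\ref{e:ac}), with $u=1$, is less than $1/2$. For large $n$, each multiple of $m$ in $[1,r_{n}]$ is, with probability at least $\PP(\|X_{0}\|>a_{n})/2$, the only such multiple $i$ with $\|X_{i}\|>a_{n}$. These events are disjoint, so (\ref{e:block}) yields $\theta\geq1/(2m)$.
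\end{rem}

\begin{proof}[Proof of Theorem~\ref{t:main}]
Fix $m$ and $x_{1},\ldots,x_{m}\in(0,\infty)^{d}$, and let $g(t)=\bigwedge_{l:\,l/m\geq t}x_{l}$. With this $g$, the left side of (\ref{e:barrier}) is $\PP(M_{n}(l/m)\leq x_{l},\ l=1,\ldots,m)$. The right side is the probability that no point $(T_{k},J_{k})$ satisfies $J_{k}\not\leq g(T_{k})$, which is $\PP(\widetilde{M}(l/m)\leq x_{l},\ l=1,\ldots,m)$. For nonnegative vectors, convergence of the distribution functions on $(0,\infty)^{dm}$ implies convergence in distribution, so
$$ \big(M_{n}(l/m)\big)_{l=1,\ldots,m}\dto\big(\widetilde{M}(l/m)\big)_{l=1,\ldots,m}.$$
All these processes vanish at $0$, and a step function on the fixed grid depends continuously on its values, even in the uniform topology. Hence $\pi_{m}M_{n}\dto\pi_{m}\widetilde{M}$ in $(D,d_{p})$.

Lemma~\ref{l:grid} applies to the paths of $M_{n}$ and $\widetilde{M}$. In particular these are random elements of $(D,d_{p})$, being limits of their discretizations. If $F\colon D\to\RR$ is bounded and $1$--Lipschitz for $d_{p}$, then
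$$ \big|\E F(M_{n})-\E F(\widetilde{M})\big|\leq\frac{2}{m}+\big|\E F(\pi_{m}M_{n})-\E F(\pi_{m}\widetilde{M})\big|.$$
Letting $n\to\infty$ and then $m\to\infty$, we get $\E F(M_{n})\to\E F(\widetilde{M})$. Bounded Lipschitz functions determine weak convergence, so the theorem follows.
\end{proof}

\section{Examples}\label{s:ex}

\begin{ex}\label{ex:M1} (The standard $M_{1}$ topology).
Let $X_{n}=(Z_{n},Z_{n-1})$, where the $Z_{n}$ are i.i.d.~with $\PP(Z_{n}\leq z)=e^{-1/z}$, $z>0$. This $1$--dependent sequence satisfies the assumptions of Theorem~\ref{t:main} with $a_{n}=2n$. Krizmani\'{c}~\cite[Example 5.1]{Kr17} showed, using the $M_{1}$ oscillation, that $M_{n}(\,\cdot\,)$ does not converge in the standard $M_{1}$ topology. This can also be seen as follows.

Independence and (\ref{e:block}) give $\nu(A_{x})=1/(2\min(x^{1},x^{2}))$. So $\nu$ is concentrated on the diagonal, and $\Psi(\widetilde{M})=0$ a.s.~for $\Psi(\varphi)=\sup_{t}|\varphi^{1}(t)-\varphi^{2}(t)|$. By convexity, $\Psi(\varphi)=\sup_{s}|z^{1}(s)-z^{2}(s)|$ for every parametric representation $(\tau,z)$ of $\varphi$. Hence $\Psi$ is Lipschitz for $d_{M_{1}}$. A standard $M_{1}$ limit is also a weak $M_{1}$ limit, so standard $M_{1}$ convergence would force $\Psi(M_{n})\to0$ in probability. But $\Psi(M_{n})>1$ whenever $Z_{i}>2a_{n}$ for some $1\leq i\leq n$ and the other variables among $Z_{0},\ldots,Z_{n}$ are at most $a_{n}$. This event has probability $n(1-e^{-1/(4n)})e^{-1/2}\to e^{-1/2}/4>0$.
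\end{ex}

\begin{ex}\label{ex:blocks} (Different block lengths).
Theorem~\ref{t:main} fails, already for $d=1$, if each of the two conditions is allowed its own sequence $(r_{n})$. As in the counterexample of Smith~\cite{Sm88} on the extremal index, we let the shape of a cluster depend on its height.

For $l\geq1$ let $I_{l}=((2l)!,(2l+1)!]$, and put $I=\bigcup_{l}I_{l}$. Let the $Z_{i}$ be i.i.d., with density $z^{-2}(1-\frac{1}{2}1_{I}(z))$ on $(1,\infty)$ and the remaining mass at $0$. Then $p_{l}=\PP(Z_{0}\in I_{l})$ satisfies $\sum_{l}lp_{l}<\infty$. Define the stationary sequence
$$ X_{i}=Z_{i}\vee\bigvee_{l\geq1}Z_{i-l}1_{\{Z_{i-l}\in I_{l}\}},$$
in which a value from $I_{l}$ is repeated once, $l$ steps later.

For $x\geq1$, the event $\{X_{0}>x\}$ is a union of independent events whose probabilities add up to $1/x$. So $\PP(X_{0}>x)\sim1/x$, and we take $a_{n}=n$. If $i\neq0$ and $x\geq(2|i|+1)!$, exceedances of $x$ at times $0$ and $i$ must come from two different $Z_{j}$, whence $\PP(X_{0}>x,X_{i}>x)\leq x^{-2}$. The $X_{i}$ are thus pairwise asymptotically independent, and therefore jointly regularly varying with index $1$. The same bound gives Condition~\ref{c:ac} for any $r_{n}\to\infty$ with $(2r_{n}+1)!=o(n)$, since the probability in (\ref{e:ac}) is then $O(r_{n}/n)$.

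For $h\geq1$, replacing all $Z_{j}$, $j\leq0$, by $0$ changes $(X_{i})_{i\geq h}$ with probability at most $\sum_{l\geq h}lp_{l}$, and makes it independent of $(X_{i})_{i\leq0}$. So $(X_{i})$ is strongly mixing. A strongly mixing stationary sequence of nonnegative regularly varying variables satisfies Condition~\ref{c:mix} for some sequence $(r_{n})$, by~\cite[Proposition 2.3]{Kr16}.

By the Borel--Cantelli lemma, only finitely many $Z_{j}$, $j\leq0$, are repeated at a positive time. Hence $\PP(M_{n}(1)\leq c)=\PP(Z_{0}\leq cn)^{n}+o(1)$. For every $c>1$ this tends to $e^{-1/(2c)}$ along $n=(2l)!$ and to $e^{-1/c}$ along $n=(2l+1)!$. So $M_{n}(1)$ has no limit in distribution. Since $\varphi\mapsto\varphi(1)$ is continuous for $d_{p}$, neither has $M_{n}(\,\cdot\,)$.
\end{ex}

\end{document}
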